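\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{clm}{Claim}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\epsmis}{\varepsilon_{\mathrm{mis}}}
\newcommand{\epstol}{\varepsilon_{\mathrm{tol}}}
\newcommand{\epsbar}{\bar\varepsilon}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pen}{\mathrm{Pen}}

\title{Oracle-Efficient Reinforcement Learning\\ Pays More for Misspecification}
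\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $d$ features describe a Markov decision process up to an error $\epsmis$, the regret after $K$ episodes contains a term $\alpha\epsmis K$. We show that the factor $\alpha$ is polynomially larger for algorithms that access the actions through polynomially many maximizations than for unrestricted algorithms. Under low inherent Bellman error, the algorithm \texttt{Eleanor} attains $\alpha\approx\sqrt d H$, where $H$ is the horizon, but every algorithm built on linear maximization has $\alpha\gtrsim d^{3/2}H$. When the $Q$-functions of all policies are approximately linear, we show that $\alpha\approx d^{3/4}H$ is attainable, but that linear maximization forces $\alpha\gtrsim d^2H$. Even maximization of arbitrary functions of the features forces $\alpha\gtrsim dH$. For misspecified linear MDPs, we determine the optimal factor: it is $\sqrt dH^2$ with arbitrary maximization and $dH^2$ with linear maximization. The matching algorithm does not know $\epsmis$, and its complexity is independent of both $K$ and the number of actions. All bounds hide log factors, and the lower bounds use no complexity assumption.
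\end{abstract}

\section{Introduction} \label{secIntro}

Features are never exact, so a guarantee for reinforcement learning with linear function approximation must say what an approximation error $\epsmis$ costs. The usual answer is a term $\alpha\epsmis K$ in the regret $R(K)$ after $K$ episodes. We call $\alpha$ the \emph{amplification}. It depends on the dimension $d$ and the horizon $H$, and it dictates how accurate the features have to be.

\cite{vial} asked for algorithms with the first three of the following properties. We add the fourth.
\begin{enumerate}[leftmargin=*,itemsep=0pt,topsep=0pt,label=(P\arabic*)]
\item \label{P1} {\bf No growth with $K$:} For an input $\epstol>0$, $\limsup_K R(K)/K$ is at most $\max\{\epsmis,\epstol\}$ times a polynomial in $d$, $H$, and logarithms that do not involve $K$.
\item \label{P2} {\bf Bounded resources:} Neither the memory nor the time per episode grows with $K$.
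\item \label{P3} {\bf Unknown error:} The value $\epsmis$ is not an input.
\item \label{P4} {\bf Oracle efficiency:} The actions are not enumerated. They are accessed by polynomially many calls to a routine that maximizes a function of the features at one state.
\end{enumerate}
Property \ref{P4} is the standard requirement for large action spaces. We consider a \emph{linear} oracle, which only computes greedy actions, and a far stronger \emph{general} oracle, which maximizes any function.

For misspecified linear MDPs (MLMDPs), \cite{vial} obtained \ref{P1}--\ref{P3} with $\alpha=\sqrt dH^2$, improving on the earlier $dH^2$. They also observed that the algorithms for the broader setting of low inherent Bellman error are stated as optimization problems that nobody knew how to solve. This raises a question: \emph{can an implementable algorithm be as robust as the best algorithm?} We show that under \ref{P4} it cannot, and that the loss is polynomial in $d$.

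\begin{table}[t]
\centering
\caption{Optimal amplification, up to log factors. Lower bounds are from Theorem \ref{thmLower} and Remark \ref{remUnres}. Upper bounds in the first and last rows are from Theorems \ref{thmUpper} and \ref{thmQpi}.} \label{tab}
\smallskip
\begin{tabular}{lccc}
\hline
{\bf Assumption} & {\bf Unrestricted} & {\bf General oracle} & {\bf Linear oracle}\\ \hline
\ref{assLin}. MLMDP & $\Theta(\sqrt dH^2)^*$ & $\Theta(\sqrt dH^2)^*$ & $\Theta(dH^2)$\\
\ref{assIBE}. Inherent Bellman error & $O(\sqrt dH)^\dag$ & $\Omega(\sqrt dH)$ & $\Omega(d^{3/2}H)$\\
\ref{assQ}. Linear $Q$-functions & $O(d^{3/4}H)$ & $\Omega(dH)$ & $\Omega(d^2H)$\\ \hline
\end{tabular}

\smallskip
{\footnotesize $^*$Upper bound first shown by \cite{vial}. $^\dag$\cite{eleanor}.}
\end{table}

{\bf Contributions:} Table \ref{tab} summarizes the results.
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
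\item {\bf Gaps between efficient and unrestricted learning:} Theorem \ref{thmLower} shows that the guarantee of \texttt{Eleanor} \citep{eleanor} cannot be achieved with a linear oracle, and that the loss is a factor of $d$. If only the $Q$-functions are approximately linear, the loss is $d^{5/4}$, and a polynomial loss remains even with a general oracle. Hence, no design of exploration bonuses or elimination rules removes it. Section \ref{secWarm} explains the mechanism.
\item {\bf An optimal algorithm for MLMDPs:} In Section \ref{secAlg}, we replace phased elimination by a single maximum over an ensemble. The resulting algorithm, \texttt{Max-LSVI-UCB}, satisfies \ref{P1}--\ref{P4}, and its amplification is optimal in $d$ and $H$ for each of the two oracles (Theorem \ref{thmUpper}).
\item {\bf An unrestricted benchmark:} The gaps in the last row require a regret bound that is linear in $\epsmis$ and uses no simulator. We know of no published bound of this kind, so we prove one (Section \ref{secOther}).
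\end{itemize}

\subsection{Related work}

{\bf MLMDP:} The model is due to \cite{jin}. \cite{vial} extended a bandit algorithm of \cite{takemura} to it, and interpreted that algorithm as an ensemble of learners that each retain only uncertain samples. Both of our algorithms store data in this way. \cite{cert} developed the approach further to obtain constant regret under a gap condition.

{\bf Inherent Bellman error:} \cite{eleanor} proved the regret bound $\tilde O(dH\sqrt K+\sqrt dH\epsmis K)$. Later work on computation concentrates on $\epsmis=0$, with few actions \citep{golowich}, deterministic transitions \citep{mro}, or a finite action set \citep{lbc}. Our lower bounds concern $\epsmis>0$ and large action sets, so they are compatible with these results.

{\bf Linear $Q$-functions:} \cite{du} and \cite{lattimore} showed that a factor $\sqrt d$ is unavoidable. With a simulator, in discounted MDPs with effective horizon $H$, \cite{capi} attained $\sqrt dH$, and \cite{tkachuk} attained an amplification linear in $d$ with a linear oracle. Without a simulator, \cite{weisz} proved polynomial sample complexity for polynomially small $\epsmis$. \cite{mhammedi} and \cite{ke} addressed computation, using a classification oracle and deterministic transitions, respectively. None of these works separates efficient from unrestricted amplification.

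{\bf Lower bound techniques:} Hiding a spike behind a ball from an optimization oracle is classical \citep{brieden}. Leaking probability to a dead state appears in \cite{wang}, and a secret partition of many states appears in \cite{foster}. Our contribution is to combine these so that the misspecification becomes a \emph{product} of two small quantities.

\section{Preliminaries} \label{secPrelim}

{\bf Finite-horizon MDP:} The MDP has states $\S$, a finite action set $\A$, transition kernels $P_h$, and mean rewards $r_h$, for $h\in[H]$. Observed rewards lie in $[0,1]$. We write $Q_h^\pi,V_h^\pi$ for the value functions of a deterministic Markov policy $\pi$, and $Q_h^\star,V_h^\star$ for the optimal ones. For $V:\S\to\R$, let $P_hV(s,a)=\int V\,dP_h(\cdot|s,a)$ and $T_hV=r_h+P_hV$. Value functions at step $H+1$ are zero. The features $\phi(s,a)\in\R^d$ satisfy $\|\phi(s,a)\|_2\le1$, and we set $B=2H\sqrt d$. The symbols $c,C$ denote absolute constants.

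{\bf Misspecification:} We consider three assumptions, one at a time.
\begin{ass}[MLMDP] \label{assLin}
For each $h$ there are $\theta_h\in\R^d$ and an $\R^d$-valued measure $\mu_h$, with $\|\theta_h\|_2,\int\|\mu_h\|_2\le\sqrt d$, such that $|r_h(s,a)-\phi(s,a)^\tr\theta_h|\le\epsmis$ and $\|P_h(\cdot|s,a)-\phi(s,a)^\tr\mu_h\|_1\le\epsmis$ for all $(s,a)$.
\end{ass}
\begin{ass}[Inherent Bellman error] \label{assIBE}
The total reward of an episode is at most $1$, and the elements of $\mathcal B=\{\theta:\|\phi^\tr\theta\|_\infty\le1\}$ have Euclidean norm at most $\sqrt d$. Let $V_\theta(s)=\max_a\phi(s,a)^\tr\theta$. For each $h$ and $\theta\in\mathcal B$ (only $\theta=0$ if $h=H$), some $\theta'\in\mathcal B$ has $\|T_hV_\theta-\phi^\tr\theta'\|_\infty\le\epsmis$.
\end{ass}
\begin{ass}[Linear $Q$-functions] \label{assQ}
For each $\pi$ and $h$, some $\theta$ with $\|\theta\|_2\le B$ has $\|Q_h^\pi-\phi^\tr\theta\|_\infty\le\epsmis$.
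\end{ass}
Assumption \ref{assLin} implies Assumption \ref{assQ} with $H\epsmis$ in place of $\epsmis$, which explains the extra $H$ in the first row of Table \ref{tab}.

{\bf Regret:} Episode $k$ starts in a state $s_1^k$ that may depend on all earlier episodes. At step $h$ the algorithm sees $s_h^k$, plays $a_h^k$, and receives $r_h^k$. We define
\[
R(K)=\sum_{k=1}^K\Big(V_1^\star(s_1^k)-\sum_{h=1}^Hr_h^k\Big).
\]
This differs from the definition through policy values by a martingale with increments at most $H$. An algorithm, possibly tuned to $K$ and $\epsmis$, \emph{has amplification} $\alpha(d,H)$ if, for some constant $c>0$, on all instances
\begin{equation} \label{eqAmp}
\E R(K)\le\alpha\,\epsmis K\cdot\mathrm{polylog}(dHK/\epsmis)+\mathrm{poly}(d,H,1/\epsmis,\log|\A|)\,K^{1-c}.
\end{equation}

{\bf Oracles:} An \emph{unrestricted} algorithm is given the whole map $\phi$. An \emph{oracle} algorithm learns about $\phi$ only through queries at states $s$ that it has visited. An evaluation query returns $\phi(s,a)$ for a given $a$. A maximization query specifies $F:\R^d\to\R$ and returns an action maximizing $F(\phi(s,a))$ together with its feature, with ties broken by a fixed order on $\A$. The general oracle accepts every $F$, and the linear oracle accepts linear $F$. The algorithm is \emph{oracle efficient} if it makes $\mathrm{poly}(d,H,K,1/\epsmis,\log|\A|)$ queries. Its other computation is not limited. For example, the algorithms of \cite{jin} and \cite{vial} are efficient for the general oracle.

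\section{Warm-up: hiding an action} \label{secWarm}

We first describe the lower bounds informally, ignoring constants and logarithms.

{\bf One step:} Let $w$ be a secret unit vector. Give one hidden action the feature $w$, and let the ordinary actions fill a sphere of radius $\varrho$, except for the caps around $\pm w$. Then each ordinary action has alignment $z=\phi^\tr w$ with $|z|\le\gamma=\varrho/\sqrt d$. If $\varrho=1$, the hidden action is just another point of the sphere, and even a general oracle will not return it. A linear oracle misses it as long as $\varrho\ge1/\sqrt d$, because a unit query $v$ has $|v^\tr w|\le1/\sqrt d$. Now reward only the hidden action. The misspecification is $\gamma$, so the amplification is $\sqrt d$ or $d$, depending on the oracle.

{\bf Many steps:} In an MDP, the ordinary actions can have their correct values without revealing $w$. Consider \emph{good} states, which contain the hidden action, and \emph{bad} states, which lack it but are otherwise identical. Let an ordinary action lead to a good state with probability $\gamma+z$, to a bad state with probability $\gamma-z$, and to a dead state otherwise. The hidden action always leads to a good state. The algorithm sees only that it survives with probability $2\gamma$, which says nothing about $w$, and it dies long before any reward is paid.

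The probability of reaching a good state is exactly linear. All the misspecification comes from the bad states, and it equals
\[
(\text{probability of a bad state})\times(\text{value of a bad state}).
\]
The first factor is $\gamma$. The second is at most $\varrho$ for bounded linear value functions, and at most $\gamma$ for the value function of any policy. This gives amplification $1/(\gamma\varrho)$ under Assumption \ref{assIBE} and $1/\gamma^2$ under Assumption \ref{assQ}. In the latter case, the one-step amplification is squared.

\section{MLMDP algorithm} \label{secAlg}

Algorithm \ref{alg} runs learners $l=0,\ldots,L$. As in \cite{vial}, learner $l$ keeps a sample only if its uncertainty exceeds $2^{-l}$. Their learners take turns eliminating actions, which a linear oracle cannot express directly. Ours instead bid for the right to act. For $\phi=\phi(s,a)$, the bid of learner $l$ is
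\begin{equation} \label{eqIndex}
I_{h,l}(s,a)=\phi^\tr w_{h,l}+2\beta\,N(\Lambda_{h,l}^{-1/2}\phi)-3\kappa\beta2^{-l}.
\end{equation}
With a general oracle, $N(x)=\|x\|_2$ and $\kappa=1$. With a linear oracle, $N(x)=\sqrt d\|x\|_\infty$ and $\kappa=\sqrt d$, so that \eqref{eqIndex} is maximized by $2d$ queries, as in \cite{dani}. In both cases, $\|x\|_2\le N(x)\le\kappa\|x\|_2$. Throughout, $\iota=\log(4dH/(\delta\epstol))$.

\begin{algorithm}[t]
\caption{$\texttt{Max-LSVI-UCB}(\epstol,\delta)$} \label{alg}
$L=\lceil\log_2(1/\epstol)\rceil$, $\beta=CdH\iota$, $\Psi_{h,l}=\emptyset$ for $h\in[H]$ and $0\le l\le L$\;
\For{episode $k=1,2,\ldots$}{
\For{step $h=H,\ldots,1$}{
$\Lambda_{h,l}=I+\sum_{i\in\Psi_{h,l}}\phi_h^i(\phi_h^i)^\tr$ and $w_{h,l}=\Lambda_{h,l}^{-1}\sum_{i\in\Psi_{h,l}}\phi_h^i\,(r_h^i+V_{h+1}(s_{h+1}^i))$ for each $l$\;
Let $V_h(\cdot)$ be $\max_{l,a}I_{h,l}(\cdot,a)$, clipped to $[0,H]$\;
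}
\For{step $h=1,\ldots,H$}{
Choose $(l,a_h^k)$ to maximize $I_{h,l}(s_h^k,a)$, play $a_h^k$, and set $\phi_h^k=\phi(s_h^k,a_h^k)$\;
\lIf{$\|\phi_h^k\|_{\Lambda_{h,l}^{-1}}>2^{-l}$}{add $k$ to $\Psi_{h,l}$}
}
}
\end{algorithm}

\begin{rem}[Why a maximum suffices]
Knowledge of $\epsmis$ is only needed for optimism, and a maximum is optimistic as soon as one of its terms is. A learner that is too fine may be overconfident, but its error on the actions that it plays is small on average. A learner that is too coarse has a large bonus, but the last term of \eqref{eqIndex} cancels this bonus wherever the learner has stopped collecting data. Penalized selection among optimistic learners is also used by \cite{cutkosky} for model selection.
\end{rem}

\section{Main results} \label{secResults}

Our main theorem holds for algorithms that know $\epsmis$ and $K$.

\begin{thm}[Lower bounds] \label{thmLower}
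Let $T\ge\max\{KH,2\}$, $\min\{d,H\}\ge C\log T$, and $0<\epsmis\le1/(d^2H)$. Put $\bar d=d/\log T$ and $\bar H=H/\log T$. For each of Assumptions \ref{assLin}--\ref{assQ} and each randomized oracle algorithm that makes at most $T$ queries, there is an instance on which $\E R(K)\ge c\,\alpha\,\epsmis K$, where $\alpha$ is as follows.
\begin{center}
\begin{tabular}{lccc}
 & Assumption \ref{assLin} & Assumption \ref{assIBE} & Assumption \ref{assQ}\\ \hline
General oracle & $\bar d^{1/2}H^2$ & $\bar d^{1/2}\bar H$ & $\bar d\,\bar H$\\
Linear oracle & $\bar d\,H^2$ & $\bar d^{3/2}\bar H$ & $\bar d^{2}\bar H$
\end{tabular}
\end{center}
The instance has a fixed initial state, noiseless rewards, and $\log|\A|=O(d)$.
\end{thm}

The next theorem shows that the first column is tight.

\begin{thm}[Upper bound for MLMDPs] \label{thmUpper}
Under Assumption \ref{assLin}, Algorithm \ref{alg} with inputs $\epstol,\delta\in(0,1)$ satisfies, for each $K$, with probability at least $1-\delta$,
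\[
R(K)=O\Big(\kappa\sqrt{d\iota}\,H^2\epsmis K+\kappa dH^2\iota\,\epstol K+\kappa d^{3/2}H^2\iota^2\sqrt K\Big).
\]
With the same probability, $\limsup_KR(K)/K$ is bounded by the first two terms divided by $K$. The memory, the time per episode, and the number of queries per episode are $\mathrm{poly}(d,H,\iota)/\epstol^2$.
\end{thm}

\begin{cor}[Optimal amplification] \label{cor}
The entries of Table \ref{tab} hold for amplification in the sense of \eqref{eqAmp}. For the lower bounds, we let $d\to\infty$ with $H=\lceil d^a\rceil$ for any fixed $a>0$.
\end{cor}
\begin{proof}
For the upper bounds, take $\epstol=K^{-1/2}$ and $\delta=1/K$ in Theorems \ref{thmUpper} and \ref{thmQpi}. For the lower bounds, take $\epsmis=1/(d^2H)$, and take $K=\mathrm{poly}(d)$ large enough that the last term of \eqref{eqAmp} is at most $\epsmis K$. An oracle efficient algorithm then has $T=\mathrm{poly}(d)$, so Theorem \ref{thmLower} applies with $\log T=O(\log d)$. The unrestricted lower bound follows in the same way from Remark \ref{remUnres}.
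\end{proof}

\begin{rem}[Subexponential budgets]
The gaps do not depend on a strict polynomial budget. If $T=\exp(d^a)$ and $H\ge Cd^a$, the last entry of Theorem \ref{thmLower} is still $d^{2-3a}H$.
\end{rem}

\begin{rem}[Comparison to prior work]
The improvement from $dH^2$ to $\sqrt dH^2$ in \cite{vial} is the best possible, including its dependence on $H$, and it cannot be obtained with a linear oracle. Under Assumption \ref{assQ}, the exponents $1$ and $2$ in our lower bounds are twice the exponents attained with a simulator by \cite{capi} and \cite{tkachuk}.
\end{rem}

Theorem \ref{thmLower} is proved in Appendix \ref{appLower} and Theorem \ref{thmUpper} in Appendix \ref{appUpper}. Beyond Section \ref{secWarm}, the lower bound needs three points of care.
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item The missing caps must be as invisible as the hidden action (Claim \ref{clmQuery}).
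\item Good and bad states must not be recognizable from their names (Lemma \ref{lemRegret}).
\item Assumption \ref{assQ} covers policies that do recognize them, and Assumption \ref{assIBE} covers parameters unrelated to $w$. The value of a bad state must be small for all of these (Lemmas \ref{lemQ} and \ref{lemIBE}).
\end{itemize}

\section{Other results} \label{secOther}

It remains to supply the unrestricted entry in the last row of Table \ref{tab}.

\begin{thm}[Unrestricted benchmark] \label{thmQpi}
Under Assumption \ref{assQ}, there is a randomized algorithm with inputs $\epstol,\delta\in(0,1)$ such that, with probability at least $1-\delta$, for all $K$,
\[
R(K)=O\big(d^{3/4}H\iota^{5/4}\epsmis K\big)+d^4H^4\,\mathrm{poly}(\iota)\,\big(\epstol K+1/\epstol\big).
\]
It satisfies \ref{P1}--\ref{P3}, with complexity exponential in $dH$.
\end{thm}
\begin{proof}[Proof idea]
We run exponential weights over candidates for $Q^\star$ and play the greedy policy of a sampled candidate. Its Bellman error is then distributed among all candidates, in such a way that the true candidate is charged only for misspecification. Appendix \ref{appQpi} contains the full proof.
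\end{proof}

This algorithm, like \texttt{Eleanor}, considers the greedy actions of exponentially many candidates. Theorem \ref{thmLower} shows that polynomially many cannot suffice.

\section{Conclusion}

We showed that the price of misspecification depends on how the actions are accessed, and we determined this price for MLMDPs. Two questions remain open. Under Assumptions \ref{assIBE} and \ref{assQ}, we have no oracle efficient algorithms that match our lower bounds, so the gaps may be even larger. Also, our lower bounds do not apply when the action set is small enough to enumerate.

\appendix

\section{Theorem \ref{thmLower} proof} \label{appLower}

Appendix \ref{appActions} constructs the actions. Appendix \ref{appOne} treats Assumption \ref{assLin}. Appendix \ref{appTwo} builds the instance for the other two assumptions and bounds its regret, and Appendix \ref{appMis} bounds its misspecification. Notation is local to each of Appendices \ref{appLower}--\ref{appQpi}.

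\subsection{Actions and queries} \label{appActions}

Let $n=d-2$ and $\tau=\sqrt{2\log(48T)/n}$. For large enough $C$, we have $\tau\le1/8$, $d\ge32$, and $H\ge4$. Set
\[
\varrho=1\ \text{ (general oracle)},\qquad\varrho=4\tau\ \text{ (linear oracle)},\qquad\gamma=\varrho\tau.
\]
Then $1/d\le\gamma\le\min\{\varrho,1/8\}$. The action set $\A\subset\R^n$ consists of $0$, the cube $\{\pm n^{-1/2}\}^n$, and a $\frac12$-net of the unit sphere of size at most $5^n$. The action $0$ comes first in the tie-breaking order. Draw $w$ uniformly from the cube. By Hoeffding's inequality,
\begin{equation} \label{eqCap}
\P(|u^\tr w|>\tau)\le1/(24T)\qquad\text{for each fixed $u$ with }\|u\|_2\le1.
\end{equation}
Each instance has \emph{live} states, each of which is either good or bad. For live $s$, define
\[
\psi(s,a)=\begin{cases}\varrho a,&|a^\tr w|\le\tau,\\ w,&a=w\text{ and $s$ is good},\\ 0,&\text{otherwise,}\end{cases}\qquad z(s,a)=\psi(s,a)^\tr w.
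\]
Thus $z=1$ in the second case, and $|z|\le\gamma$ in the others. At live states, $\phi$ will be a fixed affine function of $\psi$. At other reachable states, $\phi$ will be a known constant.

The \emph{reference features} are obtained by replacing $\psi(s,a)$ with $\varrho a$, so they do not depend on $w$. We assign at most two \emph{test vectors} to each query at a live state. For an evaluation query, we take the queried action. For a maximization query, we take the action returned under the reference features. With the linear oracle, the objective is $v^\tr\psi$ plus a constant, and we also take $v/\|v\|_2$ if $v\ne0$. A \emph{hit} is a test vector or a played action $u$ with $|u^\tr w|>\tau$.

\begin{clm}[Queries] \label{clmQuery}
A query without a hit has the same answer under the true and the reference features, at good and bad states alike. In a run whose law does not depend on $w$, the probability of any hit is at most $1/8$.
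\end{clm}
\begin{proof}
The first statement is clear for evaluation queries. For a maximization query, the reference answer keeps its feature, since it is not a hit. An action whose feature changes to that of the action $0$ is never returned, by the tie-breaking rule. The only other change is at $a=w$ for good $s$. If $\varrho=1$, this is no change. If $\varrho=4\tau$, then either $v=0$ and the answer is $0$, or $v^\tr w\le\tau\|v\|_2<\varrho\|v\|_2/2$, which by the net property is less than the value of the reference answer. The second statement follows from \eqref{eqCap} and a union bound over $2T+KH\le3T$ vectors.
\end{proof}

\subsection{MLMDP instance} \label{appOne}

Let $\Delta=\epsmis/(2\gamma)\le1/H$. There is a good initial state, called the root, with reward $0$ and $\phi=\frac12(1,0,\psi)$. There is also an absorbing goal, with reward $1$ and $\phi=\frac12(0,1,0)$. At the root, the action $w$ leads to the goal with probability $\Delta$. In all other cases the state stays the same. Take
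\[
\theta_h=2(0,1,0),\qquad\mu_h(\text{goal})=2(0,1,\Delta w),\qquad\mu_h(\text{root})=2(1,0,-\Delta w).
\]
The rewards are exactly linear, the transition error is at most $2\Delta\gamma=\epsmis$, and $\int\|\mu_h\|_2\le4\sqrt2\le\sqrt d$. Hence, Assumption \ref{assLin} holds. The optimal value is
\[
\sum_{h=1}^H\big(1-(1-\Delta)^{h-1}\big)\ge\Delta H(H-1)/4\ge3\Delta H^2/16.
\]
Until the first hit, the run agrees with one that uses the reference features and never leaves the root. By Claim \ref{clmQuery}, the action $w$ is played with probability at most $1/8$, so it is played at most $KH/8$ times in expectation. Each play contributes at most $\Delta H$ to the expected reward. Therefore, on average over $w$,
\[
\E R(K)\ge K\Delta H^2/16=\epsmis KH^2/(32\gamma).
\]
Since $\gamma$ is $\tau$ or $4\tau^2$, and $\tau^{-2}=\Theta(\bar d)$, this proves the first column of the theorem.

\begin{rem}[Unrestricted algorithms] \label{remUnres}
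Instead let $\A$ consist of $8KH$ unit vectors with pairwise inner products at most $\gamma=O(\sqrt{\log(KH)/d})$ in absolute value; random points of the cube will do. Draw $w$ uniformly from $\A$ and set $\psi(s,a)=a$. Then $\phi$ does not depend on $w$, and $w$ is again played with probability at most $1/8$. The last display therefore holds for all algorithms.
\end{rem}

\subsection{Instance with good and bad states} \label{appTwo}

Let $m=\lceil\log_2(8KH)\rceil+1\le H$, $J=\lfloor H/m\rfloor=\Omega(\bar H)$, $M=8(KH)^2$, and $\Delta\in(0,1/H]$. Draw $\sigma$ uniformly from $\{0,1\}^M$. The live states are a good root, which is the initial state, and the pairs $(i,j)\in[M]\times\{0,1\}$. A pair is good if $j=\sigma_i$ and bad otherwise. There are also a dead state and a sink. The features are
\[
\phi(\text{live})=\frac12\Big(1,\frac{\Delta\gamma}{1+\gamma},\frac{\Delta\psi}{1+\gamma}\Big),\qquad\phi(\text{dead})=\frac12(1,0,0),\qquad\phi(\text{sink})=0.
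\]
At live states, define
\[
p^+=\frac{\gamma+z}{1+\gamma},\qquad p^-=\frac{\max\{\gamma-z,0\}}{1+\gamma},
\]
and set $p^\pm=0$ at the dead state. At live and dead states, we then have
\begin{equation} \label{eqExact}
\phi^\tr(2c_0,\,2b,\,2bw)=c_0+b\Delta p^+\qquad\text{for all }c_0,b\in\R.
\end{equation}
Also, $p^-\le2\gamma$ everywhere, and $p^++p^-\le2\gamma$ for every action at a bad state.

The first $Jm$ steps form $J$ blocks of length $m$. The sink is absorbing and has no reward. From live and dead states, the dynamics are as follows.
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item Before the last step of a block, the reward is $0$. The next state is a uniformly random good pair with probability $p^+$, a uniformly random bad pair with probability $p^-$, and the dead state otherwise.
\item At the last step of a block, the reward is $\Delta p^+$. The next state is the root with probability $1-\Delta$, and the sink otherwise.
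\end{itemize}
After step $Jm$, all states have reward $0$ and lead to the sink.

\begin{lem}[Regret] \label{lemRegret}
On average over $w$ and $\sigma$, $\E R(K)\ge KJ\Delta/8$.
\end{lem}
\begin{proof}
Always playing $w$ earns $\Delta\sum_{t<J}(1-\Delta)^t\ge J\Delta/2$ per episode in expectation. No episode yields more than $J\Delta$. It therefore suffices to show that, with probability at least $5/8$, the algorithm collects no reward at all.

Define a \emph{reference run} by using the reference features, making all rewards zero, and replacing both $p^+$ and $p^-$ by $\gamma/(1+\gamma)$ at live states. Before the last step of a block, each pair is then entered from a live state with probability $\gamma/((1+\gamma)M)$. This run does not depend on $w$ or $\sigma$. Call a transcript \emph{clean} for $w$ if
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=0pt]
\item it contains no hit,
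\item no index $i\in[M]$ is drawn twice, and
\item the state at the last step of a block is never live.
\end{enumerate}
In the reference run, (i) fails with probability at most $1/8$ by Claim \ref{clmQuery}, (ii) with probability at most $(KH)^2/M=1/8$, and (iii) with probability at most $KH(2\gamma)^{m-1}\le1/8$.

Now fix $w$, the internal randomness of the algorithm, and a clean reference transcript. For every $\sigma$, the true instance gives the same answers to its queries by (i) and Claim \ref{clmQuery}, and the same zero rewards by (iii). By (i), each action played at a live state has $z=\varrho a^\tr w\in[-\gamma,\gamma]$, regardless of $\sigma$. Hence, transitions to states other than pairs have their reference probabilities. A transition to $(i,j)$ has probability
\[
\frac{\gamma+(2\cdot\ind\{j=\sigma_i\}-1)z}{(1+\gamma)M}.
\]
By (ii), these factors involve distinct coordinates of $\sigma$, so their product averages to the reference value. Thus, after averaging over $\sigma$, each clean transcript is as likely in the true run as in the reference run. These transcripts have total probability at least $5/8$ and carry no reward.
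\end{proof}

\subsection{Misspecification} \label{appMis}

\begin{lem}[$Q$-functions] \label{lemQ}
The instance satisfies Assumption \ref{assQ} with error $4\gamma^2\Delta$.
\end{lem}
\begin{proof}
Fix any policy $\pi$. If $h>Jm$, then $Q_h^\pi=0$. Otherwise, at live and dead states,
\[
Q_h^\pi=c_0+p^+v^++p^-v^-.
\]
Here $c_0\in[0,1]$ is the expected reward after the current block, which is the same from all live and dead states. The numbers $v^+,v^-\in[0,\Delta]$ are the expected rewards within the block from a uniformly random good or bad pair at step $h+1$. (At the last step of a block, put $v^+=\Delta$ and $v^-=0$.) Every action at a bad state has $p^++p^-\le2\gamma$, so $v^-\le2\gamma\Delta$, and hence $p^-v^-\le4\gamma^2\Delta$. By \eqref{eqExact} with $b=v^+/\Delta$, the other two terms are linear, with a parameter of norm at most $2\sqrt3\le B$. Both sides vanish at the sink.
\end{proof}

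For Assumption \ref{assIBE}, we add unreachable states, which constrain $\mathcal B$ and do not affect Lemma \ref{lemRegret}. They are:
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item a state $\mathsf g$ with $\phi(\mathsf g,a)=\frac12(0,\gamma,\psi(\text{root},a))/(1+\gamma)$;
\item a state with constant feature $\frac12(0,1,0)$;
\item for each unit vector $u$ with $u^\tr w\ge0$, a state with constant feature $\frac12(0,0,u)$.
\end{itemize}
At these states, let $q=\phi^\tr(0,2,2w)\in[0,1]$. Before the last step of a block, they have reward $0$ and lead to $\mathsf g$ with probability $q$, and to the sink otherwise. At the last step of a block, they have reward $q$ and lead to the sink.

\begin{lem}[Inherent Bellman error] \label{lemIBE}
The enlarged instance satisfies Assumption \ref{assIBE} with error $4\gamma\varrho\Delta$.
\end{lem}
\begin{proof}
Total rewards are at most $1$. Let $\theta=2(c_0,b,v)\in\mathcal B$. The dead state and the added states force $|c_0|,|b|,\|v\|_2\le1$, so $\|\theta\|_2\le\sqrt d$. Put $b'=V_\theta(\mathsf g)\in[-1,1]$. Then
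\[
V_\theta(\text{dead})=c_0,\qquad V_\theta(\text{good})=c_0+b'\Delta,\qquad|V_\theta(\text{bad})-c_0|\le\Delta(\gamma+\varrho)\le2\varrho\Delta.
\]
Before the last step of a block, take $\theta'=2(c_0,b',b'w)$. At live and dead states, \eqref{eqExact} gives
\[
|T_hV_\theta-\phi^\tr\theta'|=p^-|V_\theta(\text{bad})-c_0|\le4\gamma\varrho\Delta,
\]
and $\phi^\tr\theta'$ lies between $V_\theta(\text{dead})$ and $V_\theta(\text{good})$. At the added states, $T_hV_\theta=qb'=\phi^\tr\theta'$. At the sink, both sides vanish. In particular, $\theta'\in\mathcal B$.

At the last step of a block, take $\theta'=2((1-\Delta)V_\theta(\text{root}),1,w)$. Then $T_hV_\theta=\phi^\tr\theta'$ exactly, and this function is bounded by $1$. After step $Jm$, take $\theta'=0$.
\end{proof}

To finish, choose $\Delta=\epsmis/(4\gamma\varrho)$ for Assumption \ref{assIBE} and $\Delta=\epsmis/(4\gamma^2)$ for Assumption \ref{assQ}. Both are at most $1/H$, because $\varrho\ge\gamma\ge1/d$. The pair $(\gamma\varrho,\gamma^2)$ equals $(\tau,\tau^2)$ for the general oracle and $(16\tau^3,16\tau^4)$ for the linear oracle. Lemma \ref{lemRegret} now gives the last two columns of the theorem, for some fixed $w$ and $\sigma$. \qed

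\section{Theorem \ref{thmUpper} proof} \label{appUpper}

Since $R(K)\le HK$, we assume $\epsmis\le1$ here and in Appendix \ref{appQpi}.

\subsection{Simple results}

Let $\Lambda=\Lambda_0+\sum_i\phi_i\phi_i^\tr$ with $\Lambda_0\succ0$. We use three standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*,itemsep=0pt,topsep=0pt]
\item \label{F1} For all $y$, $\|\sum_i\phi_iy_i\|_{\Lambda^{-1}}\le\|y\|_2$. This also holds with $\Lambda_0=0$ if $\Lambda$ is invertible.
\item \label{F2} If the $\phi_i$ are predictable and the $y_i$ are martingale differences with $|y_i|\le Y$, then with probability $1-\delta'$, at all times, $\|\sum_i\phi_iy_i\|_{\Lambda^{-1}}^2\le Y^2\log(\det\Lambda/(\delta'^2\det\Lambda_0))$ \citep[Theorem 1]{abbasi}.
\item \label{F3} If $\Lambda_0=I$ and $n$ vectors of norm at most $1$ are added, and $u_i$ is the $\Lambda^{-1}$-norm of $\phi_i$ just before its addition, then $\sum_iu_i^2\le2\log\det\Lambda\le2d\log(1+n/d)$ \citep[Lemmas 10 and 11]{abbasi}.
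\end{enumerate}

\begin{clm}[Dataset size] \label{clmSize}
Let $D=2d\log(1+4^{2L+1})=O(d\iota)$. At all times, $\sum_{i\in\Psi_{h,l}}u_i^2\le D$ and $|\Psi_{h,l}|\le4^lD$.
\end{clm}
\begin{proof}
With $n=|\Psi_{h,l}|$, the storage rule and \ref{F3} give $n4^{-l}\le\sum_iu_i^2\le2d\log(1+n/d)\le2\sqrt{nd}$. Hence $n/d\le4^{2L+1}$, which we substitute into the logarithm.
\end{proof}
The complexity bounds follow, since $V_h$ is only evaluated at stored and current states.

\subsection{Concentration}

\begin{lem}[Estimation error] \label{lemConc}
With probability at least $1-\delta/2$, in all episodes, for all $h,l$ and all $(s,a)$,
\[
|\phi^\tr w_{h,l}-T_hV_{h+1}|\le\Big(\beta+2H\epsmis\sqrt{|\Psi_{h,l}|}\Big)\|\phi\|_{\Lambda_{h,l}^{-1}}+2H\epsmis.
\]
\end{lem}
\begin{proof}
Let $n=4^LD$. The function $V_{h+1}$ is determined by the $L+1$ pairs $(w_{h+1,l},\Lambda_{h+1,l}^{-1/2})$, and it is $(1+2\beta\sqrt d)$-Lipschitz in them. By \ref{F1} the vectors have norm at most $2H\sqrt n$, and the matrices have norm at most $1$. Hence, $V_{h+1}$ belongs to a fixed class that has an $n^{-1/2}$-cover in the sup norm of log-size $O((L+1)d^2\log(dHn\beta))=O(d^2\iota^2)$.

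Apply \ref{F2} to the noise $r_h^i+V(s_{h+1}^i)-T_hV(s_h^i,a_h^i)$, for each $h$, $l$, and element $V$ of the cover. By \ref{F1}, passing from the cover to $V_{h+1}$ costs at most $2$. So the noise term in the regression has $\Lambda_{h,l}^{-1}$-norm $O(dH\iota)$.

By Assumption \ref{assLin}, $\bar w=\theta_h+\int V_{h+1}d\mu_h$ satisfies $\|\bar w\|_2\le B$ and $\|T_hV_{h+1}-\phi^\tr\bar w\|_\infty\le2H\epsmis$. Splitting the regression error into noise, regularization, and misspecification, and using \ref{F1} for the last part, we get
\[
\|w_{h,l}-\bar w\|_{\Lambda_{h,l}}\le O(dH\iota)+B+2H\epsmis\sqrt{|\Psi_{h,l}|}.
\]
The first two terms sum to at most $\beta$ when $C$ is large. Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{Regret bound}

We work on the event of Lemma \ref{lemConc}, and write $V_h^k$ for $V_h$ in episode $k$.

{\bf Optimism:} Let $l^\star$ be the largest $l\le L$ with $2H\epsmis2^l\sqrt D\le\beta$; note that $l=0$ qualifies. Then $\beta2^{-l^\star}\le4H\epsmis\sqrt D+\beta\epstol$. By Lemma \ref{lemConc} and Claim \ref{clmSize},
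\[
I_{h,l^\star}\ge T_hV_{h+1}^k-\zeta,\qquad\zeta=2H\epsmis+3\kappa\big(4H\epsmis\sqrt D+\beta\epstol\big).
\]
Backward induction gives $V_h^k\ge V_h^\star-(H-h+1)\zeta$.

{\bf Played actions:} Let $l$ be the learner chosen at step $h$ of episode $k$, let $u=\|\phi_h^k\|_{\Lambda_{h,l}^{-1}}$, and let $e_h^k=V_h^k(s_h^k)-T_hV_{h+1}^k(s_h^k,a_h^k)$. Because $T_hV_{h+1}^k\ge0$, Lemma \ref{lemConc} and \eqref{eqIndex} give
\[
e_h^k\le3\kappa\beta\max\{u-2^{-l},0\}+2H\epsmis\big(u\sqrt{|\Psi_{h,l}|}+1\big).
\]
If the sample is not stored, this is at most $2H\epsmis(\sqrt D+1)$. If $n_l$ samples are stored in $\Psi_{h,l}$ during $K$ episodes, their values of $u$ sum to at most $\sqrt{n_lD}$. They therefore contribute at most $3\kappa\beta\sqrt{n_lD}+2H\epsmis(\sqrt D+1)n_l$. Since $\sum_ln_l\le K$,
\[
\sum_{k=1}^Ke_h^k\le3\kappa\beta\sqrt{(L+1)DK}+2H\epsmis(\sqrt D+1)K.
\]
Finally, telescoping shows that $R(K)$ is at most $HK\zeta+\sum_{k,h}e_h^k$ plus a martingale with $KH$ increments bounded by $2H$. By the Azuma--Hoeffding inequality, the martingale is $O(\sqrt{H^3K\iota})$ with probability $1-\delta/2$, and it is $o(K)$ almost surely. Substituting $\beta$, $D$, and $L=O(\iota)$ proves both regret statements. \qed

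\section{Theorem \ref{thmQpi} proof} \label{appQpi}

\subsection{Algorithm}

With a large constant $C$, set
\[
L=\lceil\log_2(1/\epstol)\rceil,\quad\lambda=\epstol/B,\quad D=\lceil Cd\iota\rceil,\quad b=\lceil\sqrt D\rceil,\quad\beta=CB\sqrt{bdH\iota}.
\]
In the analysis, $\epsbar=\epsmis+\epstol$.

{\bf Candidates:} Let $\F$ be the set of sequences $f=(u_h^f,w_h^f)_{h\in[H]}$ with entries in an $\epstol$-net of the ball of radius $B$. Then $\log|\F|=O(dH\iota)$. Put $w_{H+1}^f=0$, and fix an action $a_0$. Let $\pi_h^f$ be greedy for $w_h^f$, and define
\[
V_h^f(s)=\max_a\phi(s,a)^\tr w_h^f,\quad\psi_h^f(s)=\phi(s,\pi_h^f(s))-\phi(s,a_0),\quad A_h^f(s)=\psi_h^f(s)^\tr w_h^f\in[0,2B].
\]
The objects below are defined separately for each step $h$. We usually drop $h$, and write $A^f,\psi^f$ for $A_{h+1}^f,\psi_{h+1}^f$.

{\bf Datasets:} For $l\in[L]$, the dataset $\Psi_l$ holds state-action pairs $x_i$ with features $\phi_i$ and next states $s_i'$. It starts with $d$ dummy entries, whose features are $\lambda$ times the standard basis vectors. For a dummy entry, $F(s_i')$ and $P_hF(x_i)$ are defined to be $0$ for every $F$. Let $\Lambda_l=\sum_{i\in\Psi_l}\phi_i\phi_i^\tr$.

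The \emph{level} of a pair $x$ is the largest $l\in\{0,\ldots,L\}$ such that $\|\phi(x)\|_{\Lambda_{l'}^{-1}}\le2^{-l'}$ for all $1\le l'\le l$. A played pair of level $l<L$ is added to $\Psi_{l+1}$ after the episode. Each addition to $\Psi_l$ multiplies $\det\Lambda_l$ by at least $1+4^{-l}$. So the number $n$ of additions satisfies $n4^{-l}\le2d\log(1+n/\lambda^2)$, which gives $|\Psi_l|\le4^lD$.

If $x$ has level $l\ge1$, put $c_i(x)=\phi(x)^\tr\Lambda_l^{-1}\phi_i$ for $i\in\Psi_l$. Then
\begin{equation} \label{eqC}
\textstyle\sum_ic_i(x)\phi_i=\phi(x),\qquad\|c(x)\|_2\le2^{-l},\qquad\|c(x)\|_1\le\sqrt D.
\end{equation}
Define a penalty, which lies in $[0,4B\sqrt D]$ by \ref{F1}:
\[
\Pen(g)=\max_{l\in[L]}2^{-l}\max\Big\{\Big\|\sum_{i\in\Psi_l}\phi_i\big(\phi_i^\tr(w_h^g-u_h^g)-A^g(s_i')\big)\Big\|_{\Lambda_l^{-1}}-\beta,\ 0\Big\}.
\]

{\bf Cells:} The algorithm maintains a positive distribution $p$ on $\F$, initially uniform. Let $z(f)=(1,u_h^f,w_{h+1}^f)$. For $\C\subset\F$, let $p_\C=p(\cdot|\C)$ and $\Sigma_\C=\lambda^2I+\E_{f\sim p_\C}z(f)z(f)^\tr$. The next claim is a form of outlier removal \citep{dunagan}.

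\begin{clm}[Partition] \label{clmCells}
There is a partition $\C_1,\C_2,\ldots$ of $\F$ with $p(\C_j)\le2^{1-j}$, such that $z(f)^\tr\Sigma_\C^{-1}z(f)\le D$ for each cell $\C$ and each $f\in\C$.
\end{clm}
\begin{proof}
Let $S_\C=\lambda^2I+\sum_{f\in\C}p(f)z(f)z(f)^\tr\preceq\Sigma_\C$. Start from $\C=\F$, and remove any $f$ with $z(f)^\tr S_\C^{-1}z(f)>D$ until none remains. Each removal lowers $\log\det S_\C$ by at least $Dp(f)$. The total decrease is at most $(2d+1)\log(1+4B^2/\lambda^2)\le D/2$, so at least half of the mass remains. Call the remainder $\C_1$, and repeat with $p$ conditioned on its complement.
\end{proof}

For $f,g$ in the same cell $\C$, let $\Gamma(f,g)=z(f)^\tr\Sigma_\C^{-1}z(g)$. Below, $\E_f$ and $\E_g$ denote averages over $p_\C$. Claim \ref{clmCells} gives
\begin{equation} \label{eqGamma}
|\Gamma(f,g)|\le D,\qquad\E_f\Gamma(f,g)^2\le D,\qquad\|\E_g\Gamma(f,g)z(g)-z(f)\|_2=\lambda^2\|\Sigma_\C^{-1}z(f)\|_2\le\lambda\sqrt D.
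\end{equation}
For independent $g_1,\ldots,g_b\sim p_\C$, let $J=A^f/(A^f+A^{g_1}+\cdots+A^{g_b})$, with $0/0=0$. This is a random function of the state. Define
\[
G^{f,g}=b\,\E[J\mid g_1=g]\,A^g+\Gamma(f,g)\,\E[J]\,(\psi^f)^\tr w_{h+1}^g.
\]
Since $J\cdot(A^f+\sum_jA^{g_j})=A^f$, symmetry and \eqref{eqGamma} show that
\begin{equation} \label{eqReproduce}
\|\E_gG^{f,g}-A^f\|_\infty\le2\lambda\sqrt D.
\end{equation}

{\bf Episode:} Sample $f\sim p$ and play $\pi^f$. At step $h$, let $(x,r,s')$ be the transition, $l$ the level of $x$, and $\C$ the cell of $f$. Let $\hat\nu(F)=\sum_ic_i(x)F(s_i')-F(s')$ if $l\ge1$, and $\hat\nu=0$ if $l=0$. For $g\in\C$, set
\[
X(g)=\phi(x)^\tr u_h^g-r-\phi(s',a_0)^\tr w_{h+1}^g,\qquad Y(g)=\Gamma(f,g)X(g)+\hat\nu(G^{f,g})-2D\beta2^{-l}.
\]
Then $|Y(g)|$ and $\Pen(g)$ are at most $M=11BD^{3/2}+2D\beta$. For all $g\in\F$, define
\[
Z(g)=\frac{\ind\{g\in\C\}\,(Y(g)+M)}{p(\C)+\epstol},\qquad\ell(g)=B-V_1^g(s_1)+\sum_{h=1}^H\big(\Pen_h(g)+Z_h(g)\big)\ge0.
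\]
Update $p(g)\propto p(g)\exp(-\eta\ell(g))$, where $\eta=\epstol/(HM)$. The term $-V_1^g(s_1)$ is the optimism device of \cite{feelgood}, and the denominator of $Z$ is implicit exploration \citep{neu}. The algorithm uses neither $K$ nor $\epsmis$, and its datasets are bounded, so \ref{P2} and \ref{P3} hold.

\subsection{Concentration}

Let $\mathcal G$ consist of all functions $A^f$ and $J\cdot(\psi^{f'})^\tr w_{h+1}^g$, for all choices of $f,f',g,g_1,\ldots,g_b\in\F$. These are bounded by $2B$, and $\log|\mathcal G|=O(bdH\iota)$. By \ref{F2}, with probability at least $1-\delta/2$, for all episodes, all $h,l$, and all $F\in\mathcal G$,
\begin{equation} \label{eqGood}
\Big\|\sum_{i\in\Psi_l}\phi_i\big(F(s_i')-P_hF(x_i)\big)\Big\|_{\Lambda_l^{-1}}\le\beta.
\end{equation}
Each $G^{f,g}$ is a linear combination of elements of $\mathcal G$ with coefficients of $\ell_1$ norm at most $b+D\le2D$. So it satisfies \eqref{eqGood} with $2D\beta$ in place of $\beta$.

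\subsection{Sampled candidate}

\begin{clm}[Bellman error] \label{clmPlayed}
At each step, $\phi(x)^\tr w_h^f-r-V_{h+1}^f(s')\le\Pen(f)+\E_gY(g)+O(D\beta2^{-l})$.
\end{clm}
\begin{proof}
If $l\ge1$, the left side equals
\[
X(f)+\hat\nu(A^f)+\sum_ic_i(x)\big(\phi_i^\tr(w_h^f-u_h^f)-A^f(s_i')\big).
\]
By Cauchy--Schwarz, the sum is at most $\Pen(f)+\beta2^{-l}$. If $l=0$, the left side is at most $X(f)+2B\le X(f)+\beta$. In both cases, $X$ is linear in $z$ with coefficients of norm at most $2$. So \eqref{eqC}--\eqref{eqReproduce} give
\[
X(f)+\hat\nu(A^f)\le\E_gY(g)+2D\beta2^{-l}+O(\lambda D).
\]
It remains to note that $\lambda\le2^{-L}$.
\end{proof}

\subsection{True candidate}

By Assumption \ref{assQ}, there is a candidate $f^\star=(u_h^\star,w_h^\star)_h$ with
\begin{equation} \label{eqStar}
\|\phi^\tr w_h^\star-Q_h^\star\|_\infty\le\epsbar,\qquad\|\phi^\tr u_h^\star-T_hQ_{h+1}^\star(\cdot,a_0)\|_\infty\le\epsbar.
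\end{equation}
The second bound uses the policy that plays $a_0$ at step $h+1$ and optimally afterwards. Let
\[
\rho(s)=\max_aQ_{h+1}^\star(s,a)-\min_aQ_{h+1}^\star(s,a),\qquad\bar\rho=\rho+2\epsbar.
\]
Then $|(\psi^f)^\tr w_{h+1}^\star|\le\bar\rho$ for every $f$. The next claim is a one-step version of the admissibility lemma of \cite{weisz}.

\begin{clm}[Linear backups] \label{clmAdm}
If $|F|\le\bar\rho$, then some $\theta$ satisfies $|P_hF-\phi^\tr\theta|\le4\epsbar$ at all pairs and all dummy entries.
\end{clm}
\begin{proof}
First let $0\le F\le\rho$. For $t\in[0,1]$, consider the following policy. At step $h+1$, it plays a best action for $Q_{h+1}^\star$ if $F(s)>t\rho(s)$, and a worst one otherwise. Afterwards it plays optimally. The averages of its step-$h$ $Q$-functions over finer and finer grids of $t$ converge uniformly to $T_h(\min_aQ_{h+1}^\star(\cdot,a)+F)$. By convexity and compactness, this limit is within $\epsmis$ of a linear function with parameter norm at most $B$.

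For general $F$, clip it to $[-\rho,\rho]$, which costs $2\epsbar$, and subtract the conclusions for its positive and negative parts. The resulting $\theta$ has norm at most $2B$, so the error at a dummy entry is at most $2B\lambda\le2\epsbar$.
\end{proof}

For the rest of this subsection, condition on the past and on the initial state of the current episode, and suppose that \eqref{eqGood} holds for the current datasets. Let $\C$ be the cell of $f^\star$. Let $(f,x)$ have its law conditional on $f\in\C$, so that $f\sim p_\C$. Define the signed measure $\nu_x$ by $\nu_x(F)=\sum_ic_i(x)P_hF(x_i)-P_hF(x)$, with $\nu_x=0$ at level $0$.

\begin{lem}[Misspecification charge] \label{lemKey}
$\E\,\nu_x(G^{f,f^\star})\le80\sqrt{LDb}\,\epsbar$.
\end{lem}
\begin{proof}
Put $\omega=b+|\Gamma(f,f^\star)|$ and $\chi=\E_{g_2,\ldots,g_b}[A^f/(A^f+A^{g_2}+\cdots+A^{g_b})]\in[0,1]$. Then
\[
|G^{f,f^\star}|\le\omega\chi\bar\rho,\qquad\E\omega^2\le4b^2,\qquad\E\chi(s)\le1/b\ \text{ for each }s.
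\]
The second bound uses \eqref{eqGamma}, and the third uses the exchangeability of $f,g_2,\ldots,g_b$.

Take $n=LD$ independent copies of $(f,x)$, and index the associated objects as $G_j,\nu_j,\omega_j,\chi_j$. Let $E_j(s)$ be the event $\sum_{i\ne j}\chi_i(s)\le2n/b$. It is independent of copy $j$, and by Markov's inequality its probability $q(s)$ is at least $1/2$. Define
\[
F_j(s)=\frac{G_j(s)\ind\{E_j(s)\}}{q(s)\,\omega_j}.
\]
By independence and Fubini's theorem, $\E[\omega_j\nu_j(F_j)]=\E\,\nu_x(G^{f,f^\star})$. If some $F_j(s)$ is nonzero, then $\sum_i\chi_i(s)\le3n/b$. Hence, for every $s$,
\[
\sum_jF_j(s)^2\le12(n/b)\,\bar\rho(s)^2.
\]
Now fix the copies. Let $y_j$ be the density of $\omega_j\nu_j$ with respect to $\mu=\sum_j|\nu_j|$, and let $\xi_j$ be independent random signs. Cauchy--Schwarz and Khintchine's inequality $\|y\|_2\le\sqrt2\,\E_\xi|\xi^\tr y|$ give
\begin{equation} \label{eqKhin}
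\sum_j\omega_j\nu_j(F_j)\le\sqrt{24n/b}\ \E_\xi\int\bar\rho\,\Big|\sum_j\xi_jy_j\Big|\,d\mu.
\end{equation}
For fixed $\xi$, the integral equals $\sum_j\xi_j\omega_j\nu_j(F)$ for some $F$ with $|F|\le\bar\rho$. If $P_hF$ were linear, this would vanish by \eqref{eqC}. By Claim \ref{clmAdm}, it is therefore at most
\[
4\epsbar\Big(\sum_j\omega_j+\sum_{l=1}^L\Big\|\sum_{j:\,x_j\text{ has level }l}\xi_j\omega_jc(x_j)\Big\|_1\Big).
\]
The first sum is at most $\sqrt n\|\omega\|_2$. By \eqref{eqC} and $|\Psi_l|\le4^lD$, the $l$-th norm has mean at most $(D\sum_{j\text{ of level }l}\omega_j^2)^{1/2}$ over $\xi$. These means sum to at most $\sqrt{LD}\|\omega\|_2=\sqrt n\|\omega\|_2$. Since $\E\|\omega\|_2\le2b\sqrt n$, taking expectations in \eqref{eqKhin} gives
\[
n\,\E\,\nu_x(G^{f,f^\star})\le\sqrt{24n/b}\cdot16\,nb\,\epsbar.\qedhere
\]
\end{proof}

\begin{cor}[Loss of the true candidate] \label{corStar}
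$\Pen(f^\star)+\E[Y(f^\star)\mid f\in\C]=O(\sqrt{LDb}\,\epsbar)=O(d^{3/4}\iota^{5/4}\epsbar)$.
\end{cor}
\begin{proof}
By \eqref{eqStar}, $A^{f^\star}$ is within $2\epsbar$ of $V_{h+1}^\star-Q_{h+1}^\star(\cdot,a_0)$. So $|\phi^\tr(w_h^\star-u_h^\star)-P_hA^{f^\star}|\le4\epsbar$, which also holds at dummy entries. Then \eqref{eqGood} and \ref{F1} give $\Pen(f^\star)\le4\sqrt D\,\epsbar$.

Next, \eqref{eqStar} gives $|\E[X(f^\star)\mid f,x]|\le2\epsbar$. So by \eqref{eqGamma}, the first term of $Y(f^\star)$ has mean at most $2\sqrt D\,\epsbar$. Finally, \eqref{eqGood} gives
\[
\E[\hat\nu(G^{f,f^\star})\mid f,x]-2D\beta2^{-l}\le\nu_x(G^{f,f^\star}),
\]
and Lemma \ref{lemKey} applies.
\end{proof}

\subsection{Regret bound}

We now index by episode. Let $\C_h^k$ be the cell of $f^k$ at step $h$, let $l_h^k$ be the level of the played pair, and put
\[
t_h^k=\frac{\epstol}{p^k(\C_h^k)+\epstol}\in[\epstol/2,1],\qquad W=\epstol K+1/\epstol.
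\]
Because $|\Psi_l|\le4^lD$, we have $\sum_k2^{-l_h^k}\le4\cdot2^LD+2^{-L}K=O(DW)$.

We need three martingale bounds. Each follows from Ville's inequality for an exponential supermartingale, so together they hold for all $h$ and $K$ with probability at least $1-\delta/2$.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=0pt,topsep=0pt]
\item By Claim \ref{clmCells}, the conditional mean of $t_h^k$ is at most $\sum_j\min\{2^{1-j},\epstol\}=O(\iota\epstol)$. Since $e^t\le1+2t$ on $[0,1]$, we get $\sum_kt_h^k=O(\iota W)$.
\item By Hoeffding's lemma, replacing $\sum_h\Pen_h^k(f^k)-V_1^{f^k}(s_1^k)$ by its mean under $p^k$ changes the sum over $k$ by $O(HM\iota W)$.
\item Let $\C$ be the cell of $f^\star$, and let $y=\ind\{f^k\in\C\}(Y_h^k(f^\star)+M)/(2M)\in[0,1]$. Then
\[
\frac{\epstol Z_h^k(f^\star)}{2M}\le\frac{\epstol y}{p^k(\C)+\epstol y}\le\log\Big(1+\frac{\epstol y}{p^k(\C)}\Big).
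\]
Hence $\sum_k(Z_h^k(f^\star)-M)\le\sum_k\E[Y_h^k(f^\star)\mid\text{past},s_1^k,f^k\in\C]+O(M\iota W)$.
\end{enumerate}
The definition of $Z$ gives
\[
\langle p^k,Z_h^k\rangle\ge\E_gY_h^k(g)+M-2Mt_h^k,\qquad\langle p^k,(Z_h^k)^2\rangle\le4M^2t_h^k/\epstol.
\]
The second inequality implies $\eta\langle p^k,(\ell^k)^2\rangle=O(M\sum_ht_h^k)$. The standard bound for exponential weights with nonnegative losses, together with (a), now gives
\begin{equation} \label{eqHedge}
\sum_k\big(\langle p^k,\ell^k\rangle-\ell^k(f^\star)\big)\le\frac{\log|\F|}{\eta}+\frac\eta2\sum_k\langle p^k,(\ell^k)^2\rangle=O(dH^2M\iota W).
\end{equation}
Summed over $h$, the left side of Claim \ref{clmPlayed} telescopes to $V_1^{f^k}(s_1^k)-\sum_hr_h^k$. Also, $V_1^\star\le V_1^{f^\star}+\epsbar$. Using (a), (b), and the lower bound on $\langle p^k,Z_h^k\rangle$, we obtain
\[
R(K)\le\epsbar K+\sum_k\big(V_1^{f^\star}(s_1^k)-B-HM+\langle p^k,\ell^k\rangle\big)+O\big((HM\iota+HD^2\beta)W\big).
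\]
By \eqref{eqHedge}, the sum is at most $\sum_{k,h}(\Pen_h^k(f^\star)+Z_h^k(f^\star)-M)+O(dH^2M\iota W)$. Then (c) and Corollary \ref{corStar} give
\[
R(K)=O\big(d^{3/4}H\iota^{5/4}\epsbar K+dH^2M\iota W\big).
\]
Since $M=d^{9/4}H^{3/2}\,\mathrm{poly}(\iota)$, this proves the regret bound, and with it \ref{P1}. \qed

\end{document}
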